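# Minimax Rates for Learning Compositional Functions from Exact Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compositional structure is a standard explanation for why deep models can learn in high dimension: with noisy labels, the hardest layer sets the optimal rate and the input dimension drops out. Labels produced by a deterministic simulator carry no noise, and the optimal rate in that case has remained unknown. We determine it, up to logarithmic factors, for networks of any fixed depth with Hölder, Sobolev or Besov constituents of pointwise smoothness above one, for every $L^p$ loss with $p<\infty$, and for the worst regular input distribution. The hardest layer sets the rate exactly when its own rate is no faster than $n^{-1/p}$. Otherwise the rate is $n^{-1/p-\vartheta/D}$, where $D$ is the input dimension and $\vartheta$ is an explicit minimum over layers and ordered pairs of layers. Minimum-norm interpolation attains this rate, and adaptive queries cannot remove the dependence on $D$. In $L^2$ we also obtain the minimax rate at every noise level between zero and one.

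## 1 Introduction

Many functions of interest in learning and scientific computing have many inputs but are assembled from pieces with few. The usual model is

$$
f=G_L\circ\cdots\circ G_1:[0,1]^D\longright{}\to\mathbb R,
$$

where each coordinate of $G_j$ has smoothness $\beta_j$ and depends on $t_j$ variables. Put $\gamma=\max_j t_j/\beta_j$. For Hölder layers with $\beta_j\ge1$ and labels with unit noise, the minimax $L^2$ error from $n$ samples is $n^{-1/(2+\gamma)}$ up to logarithms [18]. This is the rate of the hardest layer on its own.

In surrogate modeling the labels are often exact. A single layer can then be learned at the much faster rate $n^{-\beta_j/t_j}$, and one may expect the composition to be learnable at rate $n^{-1/\gamma}$. Existing theory supplies the noisy rate above and the rate that ignores the compositional structure. To our knowledge, the true rate has not been determined.

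We determine it here. The expected rate is correct when $\gamma\ge p$ and false otherwise. In the second case the exponent depends on the input dimension, and it can change when two layers are swapped.

### 1.1 Main Contributions

1. **Compression modulo local polynomials.** Theorem 3.1 bounds the number of parameters needed to describe the part of a network that local polynomials miss. This can be far smaller than the number needed to describe the network.

2. **A sampling inequality for deep compositions.** Theorem 3.2 shows that, with high probability and simultaneously for all networks in the class,
$$
\text{Population norm}\ \lesssim\ \text{Empirical norm}+n^{-\alpha}\,\mathrm{polylog}(n),
$$
with an explicit exponent $\alpha$. This yields an error bound for minimum-norm interpolation, including interpolation by deep kernel networks.

3. **The minimax rate with and without noise.** Theorem 3.4 shows that $\alpha$ is optimal. For noise level $\sigma\in[0,1]$ and the $L^2$ loss it gives, up to logarithms,
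$$
\text{Minimax error}\ \asymp\ (\sigma^2/n)^{1/(2+\gamma)}+n^{-\alpha}.
$$

4. **Uniform inputs and adaptive queries.** Proposition 3.5 shows that the exponent is at most $1/p+O(1/D)$ for uniform inputs, even if the learner chooses its own queries.

### 1.2 Related Works

**Compositional regression.** Dimension-free rates under noise are established in [3, 12, 18], with recent extensions in [13, 17]. Juditsky, Lepski and Tsybakov [14] study two-layer compositions under noise in the uniform norm. One of our lower bounds adapts their device of using the inner function to displace a narrow feature of the outer function.

**Learning from exact data.** Rates for unstructured smoothness classes appear in [1, 15], and rates that track the noise level appear in [9]. The closest work on compositions is [2], which treats exact data with quantile estimation as the goal. Such guarantees tolerate large errors on sets of small probability, and those sets determine our rates. Ceilings near $n^{-1/p}$ are known for ReLU approximation spaces [10, 11], and ridge functions are known to hide near the boundary of a domain [16]. Our lower bounds use hidden bumps in the same way. The survey [7] asks when fully trained networks can beat the Monte Carlo rate without noise. Our results answer this for the norm-constrained networks defined below, though not for ordinary multilayer perceptrons.

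**Sampling inequalities.** A standard argument in kernel approximation bounds the norm of an estimator by that of the target and then applies a sampling inequality to their difference [22]; see [21] for maps with multiple inputs and outputs. We follow that argument, with a new inequality for a nonlinear class.

**Organization of the paper.** Section 2 collects background material. Section 3 states the assumptions and results, and Section 4 concludes. All proofs are in Appendix A.

## 2 Background

### 2.1 General Notation

We use the maximum norm on $\mathbb R^d$, and $B(x,r)$ is the closed cube with center $x$ and radius $r$. We fix $1\le p<\infty$. Given i.i.d. points $X_1,\dots,X_n$ with law $\mu$ and empirical measure $\mu_n$, we write $\|\cdot\|_p$ and $\|\cdot\|_{p,n}$ for the norms of $L^p(\mu)$ and $L^p(\mu_n)$.

The constants $C,c$, and those implicit in $\lesssim$ and $\asymp$, may depend on $p$, on the parameters in Section 3.1 and on a confidence exponent $\kappa$. They do not depend on the sample size, the noise level or the target.

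### 2.2 Smoothness Spaces

We recall standard facts from [19]. Let $1\le q\le\infty$ and $b=\beta-t/q>0$. Fix a sufficiently smooth, compactly supported wavelet basis $(\psi_\lambda)$ on $\mathbb R^t$, normalized in $L^\infty$, with levels $|\lambda|\ge0$. We norm the Besov space $B^\beta_{q,q}(\mathbb R^t)$ by

$$
g=\sum_\lambda c_\lambda2^{-|\lambda|b}\psi_\lambda,\qquad \|g\|=\|c\|_{\ell^q}. \tag{1}
$$

For $q=2$ this is the Sobolev space $H^\beta$, the reproducing kernel Hilbert space of a Matérn kernel. For $q=\infty$ it is the Hölder–Zygmund space $\mathcal C^\beta$. In all cases it embeds in $\mathcal C^b$.

Let $\omega_B^m(g)$ be the distance in $L^\infty(B)$ from $g$ to the polynomials of degree at most $m$. For vector-valued $g$ we take the maximum over components. For $m\ge b$,

$$
\|g\|_{\mathcal C^b}\asymp\|g\|_\infty+\sup_{x,r}r^{-b}\,\omega^m_{B(x,r)}(g). \tag{2}
$$

For $b>1$, writing $\operatorname{osc}$ for oscillation,

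$$
\|\nabla g\|_{\mathcal C^{b-1}}\lesssim\|g\|_{\mathcal C^b},\qquad
\operatorname{osc}_{B(x,r)}\nabla g\lesssim\|g\|_{\mathcal C^b}\,r^{\min(1,b-1)}\log(2+1/r). \tag{3}
$$

The distance to polynomials obeys a product rule and a chain rule.

**Lemma 2.1** (Local polynomial calculus). *Let $B=B(x_0,h)$. For bounded $F$ and $G$,*

$$
\omega^{2m}_B(FG)\le\omega^m_B(F)\|G\|_{L^\infty(B)}+2\|F\|_{L^\infty(B)}\,\omega^m_B(G).
$$

*Let $U:B\to\mathbb R^d$ be $\ell$-Lipschitz with $\ell\ge1$, and let $\varphi$ be bounded on $B'=B(U(x_0),2\ell h)$. Then*

$$
\omega^{m^2}_B(\varphi\circ U)\le\omega^m_{B'}(\varphi)+C_{m,d}\,h^{-1}(\operatorname{osc}_{B'}\varphi)\,\omega^m_B(U).
$$

### 2.3 From Covering Numbers to Empirical Norms

The next lemma applies the Occam argument [4] to each level set of a function.

**Lemma 2.2** (Counting level sets). *Let $n\ge2$ and $\kappa>0$, and let $\mathcal R$ be a class of measurable functions bounded by $\varepsilon$. Suppose that for every integer $1\le M\le n$, the class is covered in the uniform norm by at most $n^{HM}$ balls of radius $\varepsilon M^{-1/p}$ with measurable centers. Then, for any $\mu$, with probability at least $1-n^{-\kappa}$,*

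$$
\|R\|_p\le C\|R\|_{p,n}+C\varepsilon\left(\frac{\log^2n}{n}\right)^{1/p}\qquad\text{for all }R\in\mathcal R,
$$

*where $C$ depends only on $p$, $H$ and $\kappa$.*

## 3 Main Results

### 3.1 Assumptions

We impose the following conditions on the networks.

**N.1** For each layer $j=1,\dots,L$ we fix an integer $1\le t_j<D$, an index $q_j\in[1,\infty]$ and a smoothness $\beta_j$ such that

$$
b_j:=\beta_j-t_j/q_j>1.
$$

**N.2** A network of width $W\ge D$ computes $z^0(x)=(x,0)\in\mathbb R^W$ and

$$
z^j_k(x)=g_{jk}\big(A_{jk}z^{j-1}(x)\big)\quad(1\le k\le W),\qquad f(x)=a\cdot z^L(x),
$$

where $A_{jk}\in\mathbb R^{t_j\times W}$ and $g_{jk}\in B^{\beta_j}_{q_j,q_j}(\mathbb R^{t_j})$. Its *size* is the maximum of the norms of the constituents $g_{jk}$ and the absolute values of the entries of $A_{jk}$ and $a$. The class $\mathcal G=\mathcal G(W,K)$ consists of the functions computed by networks of size at most $K$.

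Placing two networks side by side shows that $\mathcal G(W,K)-\mathcal G(W,K)\subset\mathcal G(2W,K)$. Taking $q_j=\infty$ covers the classes of [18] that satisfy N.1. Taking $q_j=2$ gives deep kernel networks, and taking $t_j=1$ gives Kolmogorov–Arnold networks.

We impose the following conditions on the data.

**D.1** The design $\mu$ is a *regular* probability measure on $[0,1]^D$: for a fixed $0<c_0\le2^{-D-1}$, it has density at most $1/c_0$, and $\mu(B(x,r))\ge c_0r^D$ for all $x\in\operatorname{supp}\mu$ and $r\le1$.

**D.2** We observe $Y_i=f(X_i)+\sigma\xi_i$ for $i=1,\dots,n$, where $X_i\sim\mu$ and $\xi_i\sim N(0,1)$ are all independent and $0\le\sigma\le1$.

To state the rates, put $\gamma_j=t_j/\beta_j$, $\gamma=\max_j\gamma_j$ and $b_*=\min_jb_j$. Define

$$
\vartheta=\min\left\{b_*,\ \ \min_j\Big(\beta_j-\frac{t_j}p\Big),\ \ \min_{i<j}\Big(b_j-\frac{\gamma_i}p\Big)\right\},\qquad
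\alpha=\begin{cases}1/\gamma,&\gamma\ge p,\\[1mm] 1/p+\vartheta/D,&\gamma<p.\end{cases} \tag{4}
$$

If $\gamma<p$, then $0<\vartheta<D(1/\gamma-1/p)$, so $1/p<\alpha<1/\gamma$.

### 3.2 A Sampling Inequality for Compositions

Local polynomial fitting recovers whatever is smooth at the scale of the sample spacing. The first result measures the complexity of what remains. The proofs for this subsection are in Appendix A.2.1.

**Theorem 3.1** (Compression modulo local polynomials). *Assume N.1 and N.2. There are constants $C,m$ such that, for all integers $n\ge2$ and $1\le M\le n$, some set $\mathcal N_M\subset\mathcal G$ with at most $n^{CM}$ elements has the following property. For every $f\in\mathcal G$ there is $f_M\in\mathcal N_M$ such that:*

1. *$|f-f_M|\le CM^{-1/\gamma}$ on $[0,1]^D$;*
2. *if $\gamma<p$, then for every cube $B$ with center in $[0,1]^D$ and radius $h\in[1/n,1]$,*
$$
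\omega^m_B(f)\le Ch^\vartheta,\qquad \omega^m_B(f-f_M)\le Ch^\vartheta M^{-1/p}\log n.
$$

**Theorem 3.2** (Sampling inequality). *Assume N.1, N.2 and D.1, and let $\kappa>0$. For $n\ge C$, with probability at least $1-n^{-\kappa}$,*

$$
\|F\|_p\le C\|F\|_{p,n}+Cn^{-\alpha}(\log n)^C\qquad\text{for all }F\in\mathcal G.
$$

**Corollary 3.3** (Minimum-norm interpolation). *In the setting of Theorem 3.2, with probability at least $1-n^{-\kappa}$ the following holds for every $f\in\mathcal G$. Let $\hat f$ be a network of width $W$ that interpolates the values $f(X_i)$ and has at most twice the infimal size among such networks. Then*

$$
\|\hat f-f\|_p\le Cn^{-\alpha}(\log n)^C.
$$

This estimator uses neither $K$ nor $\mu$. When all $q_j=2$, its constituents can be taken to be finite kernel expansions, by the representer argument of [5].

**Remark** (Why ordinary covering numbers do not suffice). Part 1 of Theorem 3.1 and the global smoothness of $f$ would give $b_*(1-\gamma/p)$ in place of $\vartheta$. The two agree for identical Hölder layers. For identical Sobolev layers and $p=2$, the former is strictly smaller.

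### 3.3 Minimax Rates

For data as in D.2, define

$$
\mathfrak R_n(\mu,\sigma)=\inf_{\hat f}\ \sup_{f\in\mathcal G}\ \mathbb E\|\hat f-f\|_p,
$$

where the estimator may depend on $\mu$, $\sigma$ and $\mathcal G$. In the lower bounds we assume $K\ge K_0$, where $K_0$ depends only on $D$ and the layer parameters. The proofs are in Appendix A.2.2.

**Theorem 3.4** (Minimax rate). *Assume N.1, N.2 and D.2. Let $r_n=n^{-\alpha}$ if $\sigma=0$. If $\sigma>0$, assume $p=2$ and let*

$$
r_n=n^{-\alpha}+(\sigma^2/n)^{1/(2+\gamma)}.
$$

*There is a regular design $\mu^\star$, independent of $n$ and $\sigma$, such that for all $n\ge C$,*

$$
c\,r_n(\log n)^{-2/p}\ \le\ \mathfrak R_n(\mu^\star,\sigma)\ \le\ \sup_{\mu\ \mathrm{regular}}\mathfrak R_n(\mu,\sigma)\ \le\ C\,r_n(\log n)^C.
$$

*If $\gamma\ge p$, then $\mu^\star$ can be taken uniform on the cube. If all $q_j\le p$, it can be taken uniform on the part of the cube above a Lipschitz graph.*

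The table gives the $L^2$ exponents when all layers have the same parameters.

| Constituents | Unit noise | Exact data |
|---|---|---|
| Hölder, $\beta\le t/2$ | $\frac{\beta}{2\beta+t}$ | $\frac\beta t$ |
| Hölder, $\beta>t/2$ | $\frac{\beta}{2\beta+t}$ | $\frac12+\frac1D\left(\beta-\frac t2\right)$ |
| Sobolev, $L=1$ | $\frac{\beta}{2\beta+t}$ | $\frac12+\frac1D\left(\beta-\frac t2\right)$ |
| Sobolev, $L\ge2$ | $\frac{\beta}{2\beta+t}$ | $\frac12+\frac1D\left(\beta-\frac t2-\frac t{2\beta}\right)$ |

For $p=2$, the exponent $\alpha$ always strictly exceeds both previously available exponents, $1/(2+\gamma)$ and $b_*/D$.

**Remark** (Pairs of layers). Layer $j$ can contain a bump of width $h$ and height $h^{b_j}$. An earlier layer $i$ can shift the input of this bump by $h$, independently at about $h^{-\gamma_i}$ locations. One bump therefore produces many independent unknowns, which explains the last term in $\vartheta$.

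For example, take $p=2$, $D>12$ and two Hölder layers with $(t,\beta)=(12,8)$ and $(1,2)$. In this order $\vartheta=5/4$, and in the reverse order $\vartheta=3/2$. The rate under unit noise is the same in both orders.

### 3.4 Uniform Inputs and Adaptive Queries

The ceiling near $1/p$ also holds for the uniform distribution.

**Proposition 3.5** (Lower bounds on the cube). *Assume N.1 and N.2. Let $\mu$ be uniform on $[0,1]^D$, and let $n\ge C$.*

1. *We have $\mathfrak R_n(\mu,0)\ge cn^{-1/p-\zeta}$, where $\zeta$ is the smallest of the numbers*
$$
\frac{b_*}D,\qquad\frac{\beta_j-t_j/p+1/p-1/q_j}D,\qquad\frac{b_j-\gamma_i/p}{D-t_i+\gamma_i}\quad(i<j).
$$
2. *For $2\le j\le L$, every randomized algorithm making at most $n$ adaptive exact queries has worst-case expected error at least $cn^{-1/p-2b_j/D}$.*

Suppose that $\gamma<p$ and the layer parameters are fixed. Part 1 and Theorem 3.4 place the exponent for uniform inputs between $\alpha$ and $\alpha+1/(pD)+O(D^{-2})$. If all $q_j\le p$, as for deep kernel networks in $L^2$, the gap is $O(D^{-2})$.

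## 4 Conclusion

We have determined the minimax rate for learning compositions from exact data over regular designs. In $L^2$, the hardest layer sets the rate as long as that rate is no faster than $n^{-1/2}$. Further smoothness improves the exponent only by an amount proportional to $1/D$.

Several questions remain open. We have not found the exact exponent for uniform inputs when $\gamma<p$, or for adaptive queries. We have not treated layers with $b_j\le1$ or optimized the logarithms. Our estimators solve nonconvex problems, and we make no claim about their running time.

## A Proofs

### A.1 Proofs of the Background Section

**Proof of Lemma 2.1.** Let bars denote best polynomial approximations on $B$. The product rule follows from

$$
FG-\bar F\bar G=(F-\bar F)G+\bar F(G-\bar G),\qquad \|\bar F\|_{L^\infty(B)}\le2\|F\|_{L^\infty(B)}.
$$

For the chain rule, comparison with the constant $U(x_0)$ gives $|U-\bar U|\le\ell h$. Thus $U$ and $\bar U$ both map $B$ into $B'$. Let $P$ be a best approximation of $\varphi$ on $B'$. It lies within $2\operatorname{osc}_{B'}\varphi$ of a constant, so Markov's inequality for polynomials gives $|\nabla P|\le C_{m,d}h^{-1}\operatorname{osc}_{B'}\varphi$ on $B'$. Now write

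$$
\varphi(U)-P(\bar U)=(\varphi-P)(U)+\big(P(U)-P(\bar U)\big).\qquad\square
$$

**Proof of Lemma 2.2.** Let $M$ range over the powers of two in $[1,n]$, and put $\delta_M=\varepsilon M^{-1/p}$. For each center $G$ of the cover at level $M$, let $S_G=\{|G|>2\delta_M\}$. Chernoff's bound gives

$$
\Pr\big(\mu_n(S_G)<\mu(S_G)/2\big)\le e^{-n\mu(S_G)/8}.
$$

By a union bound, with probability at least $1-n^{-\kappa}$, all $M$ and $G$ satisfy

$$
\mu(S_G)\le2\mu_n(S_G)+8(H+\kappa+1)\frac{M\log n}n.
$$

If $|R-G|\le\delta_M$, then $\{|R|>3\delta_M\}\subset S_G\subset\{|R|>\delta_M\}$. Hence

$$
\mu(|R|>3\delta_M)\le2\mu_n(|R|>\delta_M)+CM\log n/n. \tag{5}
$$

Since $|R|\le\delta_1$, we have the pointwise bounds

$$
|R|^p\le2\cdot3^p\Big(\frac{\varepsilon^p}n+\sum_M\delta_M^p\mathbf 1_{\{|R|>3\delta_M\}}\Big),\qquad
\sum_M\delta_M^p\mathbf 1_{\{|R|>\delta_M\}}\le2|R|^p.
$$

Integrate the first against $\mu$, apply (5), and integrate the second against $\mu_n$. The claim follows because $M\delta_M^p=\varepsilon^p$ and there are $O(\log n)$ levels. $\square$

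### A.2 Proofs of the Main Results

#### A.2.1 Proofs for the Sampling Inequality

**Proof of Theorem 3.1.** We regard networks as functions on $[-1,2]^D$, which contains every cube $B=B(x_0,h)$ in the statement. Lemma 2.1 is used a bounded number of times, so all polynomial degrees are bounded by a constant $m$. We suppress them from the notation.

*Step 1: regularity of a network.* Each constituent has bounded norm in $\mathcal C^{b_j}$ with $b_j>1$. Hence all $z^j$ are uniformly bounded and Lipschitz. By (2) and the chain rule,

$$
\omega_B(z^j)\lesssim h^{b_j}+\omega_B(z^{j-1}).
$$

Therefore $\omega_B(z^j)\lesssim h^{b_*}$, and $\omega_B(f)\lesssim h^{b_*}\le h^\vartheta$.

For $i<L$, let $\Phi:\mathbb R^W\to\mathbb R$ be the map from $z^i$ to the output. The same induction, started at layer $i$, together with (2), gives

$$
\|\Phi\|_{\mathcal C^b}\lesssim1,\qquad b:=\min_{j>i}b_j.
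$$

We write $\nu=\min(1,b-1)$.

*Step 2: thresholding.* We use wavelet thresholding as in [8]. For all networks in $\mathcal G$, the inputs of all constituents lie in a fixed bounded box. Delete the wavelets whose supports miss this box. This does not change $f$.

For a constituent $g$ in layer $i$, put $s=M^{-1/t_i}$ and $E=s^{\beta_i}=M^{-1/\gamma_i}$. Keep a coefficient in (1) if

$$
2^{-|\lambda|}\ge s\qquad\text{or}\qquad|c_\lambda|>KM^{-1/q_i}.
$$

At most $CM$ coefficients are kept, and the norm does not increase. Summing over levels shows that the discarded part $e$ satisfies

$$
\|e\|_{\mathcal C^{b_i}}\lesssim s^{t_i/q_i},\qquad\|e\|_\infty\lesssim E,\qquad\|\nabla e\|_\infty\lesssim s^{\beta_i-1}. \tag{6}
$$

We threshold one layer at a time. Every intermediate network has size at most $K$. Let $\Delta_i$ be the change in the output caused by thresholding layer $i$. The later layers are Lipschitz, so

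$$
\|\Delta_i\|_\infty\lesssim E\le M^{-1/\gamma}. \tag{7}
$$

*Step 3: the change modulo polynomials.* Let $z$ and $z+w$ be the outputs of layer $i$ after and before thresholding, so that $w_k=e_k(A_{ik}z^{i-1})$. By (2), (6) and the chain rule,

$$
\omega_B(w)\lesssim T_1:=s^{t_i/q_i}h^{b_i}+s^{\beta_i-1}h^{b_*}.
$$

If $i=L$, then $\Delta_i=a\cdot w$, and so $\omega_B(\Delta_i)\lesssim T_1$. For $i<L$ we claim that

$$
\omega_B(\Delta_i)\lesssim T_1+T_2\log n,\qquad
T_2:=\min(E,h)\Big(h^{b-1}+\max(E,h)^\nu h^{b_*-1}\Big). \tag{8}
$$

Put $w_0=w(x_0)$, $\varphi=\Phi(\cdot+w_0)-\Phi$ and $U_\tau=z+w_0+\tau(w-w_0)$. Then

$$
\Delta_i=\Phi(z+w)-\Phi(z)=\varphi(z)+\int_0^1\nabla\Phi(U_\tau)\cdot(w-w_0)\,d\tau. \tag{9}
$$

Consider the first term, and let $B'$ be any cube of radius $Ch$. Applying (2) to $\Phi$ gives $\omega_{B'}(\varphi)\lesssim h^b$. Applying it to $\nabla\Phi$ in the identity $\varphi=\int_0^1\nabla\Phi(\cdot+\tau w_0)\cdot w_0\,d\tau$ gives $\omega_{B'}(\varphi)\lesssim Eh^{b-1}$.

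An increment of $\varphi$ within $B'$ is a mixed second difference of $\Phi$, with steps of lengths $O(E)$ and $O(h)$. Integrating $\nabla\Phi$ along the step with the smaller bound and using (3) yields

$$
\operatorname{osc}_{B'}\varphi\lesssim\min(E,h)\max(E,h)^\nu\log n.
$$

Since $\omega_B(z)\lesssim h^{b_*}$, the chain rule gives $\omega_B(\varphi\circ z)\lesssim T_2\log n$.

Now consider the integral in (9). By Step 1, $w$ and $U_\tau$ are uniformly Lipschitz, and $\omega_B(U_\tau)\lesssim h^{b_*}$. Thus $|w-w_0|\lesssim\min(E,h)$ on $B$. By (2), (3) and the chain rule,

$$
\omega_B(\nabla\Phi\circ U_\tau)\lesssim h^{b-1}+h^{\nu+b_*-1}\log n.
$$

As $\nabla\Phi$ is bounded, the product rule bounds $\omega_B$ of the integrand by $C(T_1+T_2\log n)$. Since $\omega_B$ is a seminorm, (8) follows.

*Step 4: the exponents.* Assume $\gamma<p$. We show that

$$
M^{1/p}\omega_B(\Delta_i)\lesssim h^\vartheta\log n. \tag{10}
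$$

Note that $M^{1/p}=s^{-t_i/p}=E^{-\gamma_i/p}$. If $s\le h$, then (7) bounds the left side by $Cs^{\beta_i-t_i/p}\le Ch^\vartheta$.

Suppose instead that $h\le s\le1$. Each term of $M^{1/p}T_1$ is monotone in $s$, so it is largest at an endpoint.

- At $s=1$, the exponents of $h$ are $b_i$ and $b_*$.
- At $s=h$, they are $\beta_i-t_i/p$ and $\beta_i-t_i/p+b_*-1$.

Each term of $M^{1/p}T_2$ is increasing in $E$ for $E\le h$, because $\gamma_i<p$, and is monotone for $h\le E\le1$.

- At $E=1$, the exponents of $h$ are $b$ and $b_*$.
- At $E=h$, they are $b-\gamma_i/p$ and $\nu+b_*-\gamma_i/p$. The latter is at least $b_*$ if $\nu=1$, and at least $b-\gamma_i/p$ if $\nu=b-1$.

By (4), all these exponents are at least $\vartheta$. This proves (10).

*Step 5: rounding.* Let $\eta=n^{-(1+|\vartheta|+1/\gamma)}$. In the thresholded network, delete all wavelets with $2^{-|\lambda|}<\eta$. Round the remaining coefficients, and the entries of $A_{jk}$ and $a$, toward zero to multiples of $\eta$. The size does not increase, and the output changes by at most $C\eta$. Call the result $f_M$.

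Each constituent is specified by at most $CM$ indices and values, each chosen from $n^C$ possibilities. Thus $f_M$ ranges over a set of at most $n^{CM}$ functions. Summing (7) and (10) over the layers completes the proof. $\square$

**Proof of Theorem 3.2.** If $\gamma\ge p$, apply Lemma 2.2 to $\mathcal G$ with $\varepsilon=Cn^{1/p-1/\gamma}$. Its hypothesis follows from part 1 of Theorem 3.1, since $M^{-1/\gamma}\le n^{1/p-1/\gamma}M^{-1/p}$ for $M\le n$.

Now let $\gamma<p$. Split the sample into two halves, with empirical measures $\mu'$ and $\mu''$. We use the first half to fit local polynomials and the second to control the residual. Let $m$ be as in Theorem 3.1, and put $h=(\Lambda\log n/n)^{1/D}$ for a large constant $\Lambda$.

*Step 1: local polynomial recovery.* Choose a maximal set of points $x_k\in\operatorname{supp}\mu$ with pairwise distances greater than $h$. Partition the support into their Voronoi cells $V_k$. Then $V_k\subset B_k:=B(x_k,h)$ and $\mu(V_k)\ge c_0(h/2)^D$, so there are at most $Cn$ cells.

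The Remez inequality [6] states that a polynomial $P$ of degree at most $m$ with $\|P\|_{L^\infty(B_k)}=1$ satisfies

$$
\operatorname{vol}\{x\in B_k:|P(x)|<u\}\le4D\,u^{1/m}\operatorname{vol}(B_k).
$$

The density of $\mu$ is bounded, so there is a constant $u>0$ such that $\mu(V_k\cap\{|P|\ge u\})\ge\mu(V_k)/2$ for all such $P$.

For each $k$, take a $(u/2)$-net of these polynomials in $L^\infty(B_k)$. Its cardinality is bounded by a constant. By Chernoff's bound, with probability at least $1-Cn^{1-c\Lambda}$, all $k$ and all net elements $P$ satisfy

$$
\mu'(V_k\cap\{|P|\ge u\})\ge\mu(V_k)/4,\qquad\mu'(V_k)\le2\mu(V_k), \tag{11}
$$

and also $\mu''(V_k)\le2\mu(V_k)$. By (11), every polynomial of degree at most $m$ satisfies

$$
\|P\|_{L^\infty(B_k)}^2\lesssim\frac1{\mu(V_k)}\int_{V_k}P^2\,d\mu'.
$$

On each $V_k$, let $\Pi F$ be the least-squares polynomial fit $P$ to $F$ under $\mu'$. Since $\int_{V_k}P^2\,d\mu'=\int_{V_k}PF\,d\mu'$, we obtain

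$$
\sup_{V_k}|\Pi F|\lesssim\frac1{\mu(V_k)}\int_{V_k}|F|\,d\mu'.
$$

Thus $\Pi$ is linear, is bounded in the uniform norm on each cell, and reproduces polynomials. Consequently,

$$
\sup_{\operatorname{supp}\mu}|F-\Pi F|\lesssim\max_k\omega^m_{B_k}(F). \tag{12}
$$

Hölder's inequality on each cell also gives

$$
\|\Pi F\|_p+\|\Pi F\|_{L^p(\mu'')}\lesssim\|F\|_{L^p(\mu')}. \tag{13}
$$

*Step 2: the residual.* The map $\Pi$ and the bounds (11) and (12) depend only on the first half of the sample. Condition on that half, on the event (11).

By (12) and part 2 of Theorem 3.1, the class $\{F-\Pi F:F\in\mathcal G\}$ satisfies the hypothesis of Lemma 2.2 with $\varepsilon=Ch^\vartheta\log n$. The centers are $G-\Pi G$ for $G\in\mathcal N_M$. Applying the lemma to the second half gives

$$
\|F-\Pi F\|_p\lesssim\|F-\Pi F\|_{L^p(\mu'')}+n^{-1/p-\vartheta/D}(\log n)^C
$$

for all $F\in\mathcal G$. The triangle inequality and (13) prove the claim. The total failure probability is at most $n^{-\kappa}$ once $\Lambda$ and the confidence exponent in Lemma 2.2 are large enough. $\square$

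**Proof of Corollary 3.3.** The target is itself an interpolant of size at most $K$, so $\hat f$ has size at most $2K$. The difference $\hat f-f$ belongs to $\mathcal G(2W,2K)$ and vanishes on the sample. Apply Theorem 3.2 to this class. $\square$

#### A.2.2 Proofs for the Minimax Rates

**Proof of the upper bound in Theorem 3.4.** For $\sigma=0$, let $\hat f$ minimize the empirical $L^p$ error over $\mathcal N_n$. Then $\|\hat f-f\|_{p,n}\lesssim n^{-1/\gamma}\le n^{-\alpha}$.

For $\sigma>0$ and $p=2$, let $\hat f$ be the least-squares estimator over $\mathcal N_M$, where

$$
M=\min\big\{n,\lceil(n/\sigma^2)^{\gamma/(2+\gamma)}\rceil\big\}.
$$

Comparison with $f_M$ gives

$$
\|\hat f-f\|_{2,n}^2\le\|f_M-f\|_{2,n}^2+2\sigma n^{-1/2}Z\,\|\hat f-f_M\|_{2,n}.
$$

Here, conditionally on the inputs, $Z$ is the maximum absolute value of at most $|\mathcal N_M|$ standard Gaussian variables. By the triangle inequality,

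$$
\|\hat f-f\|_{2,n}\le\|f_M-f\|_{2,n}+2\sigma n^{-1/2}Z.
$$

The expectation of the right side is at most $CM^{-1/\gamma}+C\sigma\sqrt{M\log n/n}\lesssim r_n\sqrt{\log n}$.

In both cases, apply Theorem 3.2 to $\hat f-f\in\mathcal G(2W,K)$ with $\kappa=\alpha$. The class is uniformly bounded, so the failure event contributes at most $Cn^{-\alpha}$. $\square$

For the lower bounds we use a form of Assouad's lemma [20].

**Lemma A.1** (Independent hidden perturbations). *Suppose that functions $f_\tau\in\mathcal G$, indexed by $\tau\in\{0,1\}^M$, satisfy $f_\tau=f_0+\sum_k\tau_k\varphi_k$ on $\operatorname{supp}\mu$. Suppose that the sets $S_k=\{\varphi_k\ne0\}\cap\operatorname{supp}\mu$ are disjoint and that $\|\varphi_k\|_p\ge\delta>0$. If for each $k$ either $\mu(S_k)\le1/(2n)$ or $n\|\varphi_k\|_2^2\le\sigma^2$, then*

$$
\mathfrak R_n(\mu,\sigma)\ge\delta M^{1/p}/4.
$$

*Proof.* Flipping $\tau_k$ changes the law of the data by at most $1/2$ in total variation. In the first case this holds because the data agree unless some $X_i$ lies in $S_k$. In the second it follows from Pinsker's inequality. For uniformly random $\tau$, the triangle inequality therefore gives $\mathbb E\|(\hat f-f_\tau)\mathbf 1_{S_k}\|_p\ge\delta/4$. Finally, by Hölder's inequality,

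$$
\|\hat f-f_\tau\|_p\ge M^{1/p-1}\sum_k\|(\hat f-f_\tau)\mathbf 1_{S_k}\|_p.\qquad\square
$$

**Proof of the lower bound in Theorem 3.4 and of Proposition 3.5.** Fix a smooth $\phi:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and equals one on $[1/4,3/4]$. For a cube $Q=y+[0,\rho]^t$, let $\phi_Q(u)=\prod_l\phi((u_l-y_l)/\rho)$.

For $M$ cubes of side $\rho\le1$ in $\mathbb R^{t_j}$ with disjoint interiors,

$$
\Big\|\sum_k\tau_k\phi_{Q_k}\Big\|_{B^{\beta_j}_{q_j,q_j}}\lesssim\rho^{-b_j}M^{1/q_j}. \tag{14}
$$

This follows from the interpolation inequality $\|g\|_{B^\beta_{q,q}}\lesssim\|g\|_{L^q}^{1-\beta/N}\|g\|_{W^{N,q}}^{\beta/N}$, valid for integers $N>\beta$. If the cubes lie in $[0,1]^{t_j}$, the right side of (14) is at most $\rho^{-\beta_j}$.

Any layer can copy a value in $[-D,D]$ by using the constituent $u\mapsto u_1\chi(u)$, where $\chi$ is a smooth cutoff. Together with (14), this places all the functions below in $\mathcal G$ once $K\ge K_0$.

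Each design below is uniform on a set $\Omega$ of volume at least $1/2$ that contains $[1/2,1]^D$. Its density on $\Omega$ therefore lies in $[1,2]$. We write $x_{1:t}=(x_1,\dots,x_t)$.

*Step 1: the hardest layer.* Choose $j$ with $\gamma_j=\gamma$. Pack $M\asymp\rho^{-t_j}$ cubes of side $\rho$ in $[1/2,1]^{t_j}$, and take $f_0=0$ and $\varphi_k=\rho^{\beta_j}\phi_{Q_k}(x_{1:t_j})$. Lemma A.1 gives the lower bound $c\rho^{\beta_j}$ if either $\rho^{t_j}=1/(4n)$ or $2n\rho^{2\beta_j+t_j}=\sigma^2$. Hence, for each of our designs,

$$
\mathfrak R_n(\mu,\sigma)\gtrsim n^{-1/\gamma}+(\sigma^2/n)^{1/(2+\gamma)}. \tag{15}
$$

*Step 2: faces of the cube.* Let $\Omega=[0,1]^D$ and $h^D=1/(2n)$. Take $M$ cubes $Q_k=Q_k'\times[0,h]$ of side $h$ in $[0,1]^{t_j}$ with disjoint interiors. Set $f_0=0$ and

$$
\varphi_k=h^{b_j}M^{-1/q_j}\,\phi_{Q_k}(x_{1:t_j-1},\,x_{t_j}+\dots+x_D).
$$

This function is nonzero on a set of volume at most $h^D$, and it attains its maximum on a set of volume at least $ch^D$. Lemma A.1 gives the lower bound

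$$
cn^{-1/p}h^{b_j}M^{1/p-1/q_j}.
$$

The choices $M=1$ and $M\asymp h^{1-t_j}$ give the first two bounds in part 1 of Proposition 3.5.

*Step 3: a pair of layers.* Let $i<j$ and $0<h<1$, and put $\rho=h^{1/\beta_i}$. Let $Q_k\subset[0,1]^{t_i}$ be cubes of side $\rho$ with disjoint interiors. Let $S(x)$ be a sum of coordinates of $x$, so that $S\ge0$. Define

$$
v_\tau(x)=h\sum_k\tau_k\phi_{Q_k}(x_{1:t_i}),\qquad
f_\tau(x)=h^{b_j}\phi\left(\frac{v_\tau(x)-S(x)}h\right). \tag{16}
$$

Layer $i$ computes $v_\tau$, whose norm is bounded by (14). Layer $j$ evaluates the single bump $h^{b_j}\phi_Q$, with $Q=[0,h]\times[-h/2,h/2]^{t_j-1}$, at the point $(v_\tau-S,0,\dots,0)$.

Since $f_\tau$ vanishes wherever $v_\tau$ does, we have $f_\tau=\sum_k\tau_k\varphi_k$. Here $\varphi_k$ vanishes unless $x_{1:t_i}$ lies in the interior of $Q_k$ and $S<h$. It equals $h^{b_j}$ where $\phi_{Q_k}=1$ and $h/4\le S\le3h/4$.

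First take $\Omega=[0,1]^D$, $S=x_{t_i+1}+\dots+x_D$ and $M\asymp h^{-\gamma_i}$. Choose $h$ by $h^{\gamma_i+D-t_i}=1/(2n)$. Then $\mu(S_k)\le1/(2n)$ and $\|\varphi_k\|_p\gtrsim h^{b_j}n^{-1/p}$. Lemma A.1 gives $cn^{-1/p}h^{b_j-\gamma_i/p}$, which completes part 1 of Proposition 3.5.

Next we construct a harder design. For every integer $l\ge l_0$, with $l_0$ large, put $h=2^{-l}$ and $\rho=h^{1/\beta_i}$. Pack $M\asymp l^{-2}h^{-\gamma_i}$ cubes of side $\rho$ in $[0,1]^{t_i}$, with first coordinate in the middle third of $(1/(l+1),1/l)$. Let $\Gamma\subset[0,1]^{D-1}$ consist of the centers of all these cubes, for all $l$, padded with zeros. Define

$$
\Omega=\big\{x\in[0,1]^D:x_D\ge\tfrac12\operatorname{dist}(x_{1:D-1},\Gamma)\big\}.
$$

To check regularity, let $x\in\Omega$ and $r\le1$. If $x_D\le1/2$, then $\Omega$ contains every $y\in[0,1]^D$ with $|y_{1:D-1}-x_{1:D-1}|\le r/2$ and $y_D-x_D\in[r/4,r/2]$. If $x_D>1/2$, use the fact that $\Omega$ contains the upper half of the cube. In both cases $\operatorname{vol}(\Omega\cap B(x,r))\ge2^{-D-1}r^D$.

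Given $n$, take the smallest $l$ with $(4h)^D\le1/(4n)$, and use (16) with $S=x_D$ and the cubes of level $l$. If $x\in\Omega$ and $\varphi_k(x)\ne0$, then $x_{1:D-1}$ lies within $2h$ of a point of $\Gamma$. Since $h=o(\rho)$ and $h=o(l^{-2})$, that point must be the padded center of $Q_k$. Hence $\mu(S_k)\le1/(2n)$.

Conversely, the points of the cube with $x_{1:D-1}$ within $h/2$ of that center and $x_D\in[h/4,3h/4]$ lie in $\Omega$, and $\varphi_k=h^{b_j}$ there. Lemma A.1 yields

$$
\mathfrak R_n(\mu,\sigma)\gtrsim n^{-1/p-(b_j-\gamma_i/p)/D}(\log n)^{-2/p}. \tag{17}
$$

*Step 4: many bumps in one layer.* Fix $j$. For every $l\ge l_0$, choose $\asymp l^{-2}2^l$ open intervals $J$ of length $2^{-l}$ whose concentric triples are disjoint subsets of $(1/(l+1),1/l)$. Taking the union over all levels, define

$$
\Omega=[0,1]^D\setminus\bigcup_J\Big\{x:x_1\in J,\ \max_{k>t_j}x_k>|J|\Big\}.
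$$

To check regularity, first suppose that $x_1$ lies in no interval $J$. If $[x_1-r,x_1+r]$ meets some $J$ in a set of length $\ell$, it meets an outer third of the triple of $J$ in a set of length at least $\ell$. Hence $\operatorname{vol}(\Omega\cap B(x,r))\ge r^D/2$.

Now suppose that $x\in\Omega$ and $x_1\in J$. Then $x$ lies in a cube of side $|J|$ contained in $\Omega$, which handles $r\le2|J|$. For larger $r$, the cube $B(x,r)$ contains a cube of radius $r/2$ centered at a point of the first kind. In all cases the volume is at least $2^{-D-1}r^D$.

Given $n$, take the smallest $l$ such that $h=2^{-l}$ satisfies $h^D\le1/(4n)$. Consider all cubes $Q_k=\bar J\times Q'$, where $|J|=h$ and $Q'$ is a dyadic cube of side $h$ in $[0,1]^{t_j-1}$. There are $M\asymp l^{-2}h^{-t_j}$ of them.

Set $f_0=0$ and $\varphi_k=h^{\beta_j}\phi_{Q_k}(x_{1:t_j})$. Within $\Omega$, this function vanishes outside $Q_k\times[0,h]^{D-t_j}$. Hence $\mu(S_k)\le1/(2n)$ and $\|\varphi_k\|_p\gtrsim h^{\beta_j}n^{-1/p}$. Lemma A.1 yields

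$$
\mathfrak R_n(\mu,\sigma)\gtrsim n^{-1/p-(\beta_j-t_j/p)/D}(\log n)^{-2/p}. \tag{18}
$$

*Step 5: choice of $\mu^\star$.* If $\gamma\ge p$, use the uniform design and (15).

If $\gamma<p$, choose the design according to the term that attains the minimum in $\vartheta$. Use Step 2 for $b_*$, the bound (17) for $b_j-\gamma_i/p$, and the bound (18) for $\beta_j-t_j/p$. These bounds hold for every $\sigma$, and (15) supplies the noise term. If all $q_j\le p$, then $\beta_j-t_j/p\ge b_j$, so Step 4 is not needed. This proves Theorem 3.4.

*Step 6: adaptive queries.* Choose $2n$ disjoint Euclidean balls in the cube, with centers $y_k$ and radius $h\asymp n^{-1/D}$. Let

$$
\varphi_k(x)=h^{2b_j}\phi\big(\|x-y_k\|_{\ell^2}^2/h^2\big).
$$

This function belongs to $\mathcal G$: the first layer computes the $D$ squares, and layer $j\ge2$ applies a single bump of width $h^2$ to their sum. Moreover, $\|\varphi_k\|_p\gtrsim n^{-1/p-2b_j/D}$.

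Fix the random seed and run the algorithm on the zero function. At least half of the balls receive no query. For each of these balls, the algorithm returns the same output on $\varphi_k$ as on zero, so the two errors sum to at least $\|\varphi_k\|_p$. Averaging over $k$ and the seed shows that the worst-case expected error is at least $\frac14\min_k\|\varphi_k\|_p$. This proves part 2 of Proposition 3.5. $\square$
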